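# A SHORT PROOF OF THE CHARACTERIZATION OF ACHIEVABLE PERFORMANCE IN PREEMPTIVE QUEUES WITH EXPONENTIAL SERVICE

Claude

*Autonomous unpublished manuscript*

This paper concerns a queue with $J$ customer classes, general exogenous arrivals and exponential service times, which have a common mean if there are several servers. Assuming the convergence of certain long-run averages and a supermodularity condition, Federgruen and Groenevelt showed that the mean sojourn time vectors achievable by preemptive work conserving rules form, after scaling, the base of a polymatroid. We give a short, self-contained proof under the same convergence assumptions. One coupling treats single and multiple servers together. A one-paragraph induction then constructs, for each point of the polyhedron, a randomization of at most $J$ absolute priority rules that achieves it. The induction uses no supermodularity, greedy algorithm, duality, separation theorem or theory of extreme points.

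*Subject classification:* Queues: preemptive priority rules, achievable performance.

---

A scheduler can shorten the delays of one customer class only by lengthening those of others. The first question in designing a priority system is therefore which vectors of mean sojourn times can be achieved at all. The set of these vectors is the *performance space*.

Federgruen and Groenevelt (1988, Theorem 2), henceforth FG, answered this question for preemptive queues with exponential service times (of common mean if there are several servers) in which the relevant long-run averages converge. Each collection of classes must hold, on average, at least the work it would hold with the facility to itself, and the total work is fixed. If these lower bounds are supermodular, there are no other restrictions.

Our contribution is a simpler proof of this theorem. To achieve a target vector, we take the vector of an absolute priority rule and move the target directly away from it until some constraint becomes tight. The corresponding collection of classes receives priority from then on. We *discard every constraint that is not nested with that collection*, and repeat. Because those constraints are discarded, we never need to know how tight constraints interact, or what the faces and vertices of the polyhedron are.

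Coffman and Mitrani (1980) treated the M/M/1 queue. The simplest proof of the general theorem known to us is that of Shanthikumar and Yao (1992), summarized in Lu and Yao (2008, Section 2). Once the conservation laws are in place, it takes four steps:

1. Supermodularity is deduced from these laws, so that it need not be assumed.
2. The greedy theorem of Edmonds (1970) identifies the vertices of the polyhedron.
3. The polyhedron is recovered as the convex hull of its vertices.
4. Carathéodory's theorem reduces the number of rules to $J$, as Lu and Yao note. (FG state $J+1$.)

Bertsimas and Niño-Mora (1996) generalize this approach by linear programming. In our proof of achievability, a single induction replaces all four steps. Its only operation is to take the smallest of finitely many ratios, and it also produces the randomization probabilities.

The ingredients have precedents. In the language of cooperative games, the induction proves the theorem of Weber (1988) that the core lies in the convex hull of the marginal vectors, and the idea of splitting at a tight set is his. Weber recurses on two smaller games. Derks (1992) gave a short, nonconstructive proof by a separating hyperplane. Either argument could replace steps 1–3. The version here needs neither auxiliary games nor separation, and it includes step 4. Moving along a ray is the usual constructive proof of Carathéodory's theorem, where the ray starts at a vertex and stays in a face (Grötschel, Lovász and Schrijver 1981; Hoeksma, Manthey and Uetz 2016). Constraint systems attached to a chain of sets occur in Lu and Yao (Lemma 4) and in Adam and Kroupa (2015). Our coupling is an instance of uniformization (see Lippman 1975). We claim only the proof obtained by combining these devices.

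Section 1 describes the model and proves the two facts about queues that we need. Section 2 proves the theorem. Section 3 shows that its supermodularity hypothesis always holds, and Section 4 discusses how to carry out the randomization.

## 1. Work Conserving Rules and a Work Comparison

There are $c$ identical servers, and the set of classes is $E=\{1,\dots,J\}$. The system is empty before time 0. The $n$th customer of class $j$ arrives at time $a_{nj}$, where $n/a_{nj}\to\lambda_j\in(0,\infty)$ almost surely. The arrivals are otherwise arbitrary. The service times $V_{nj}$ are exponential with rates $\mu_j$, and are independent of each other and of the arrivals. If $c>1$, all $\mu_j$ are equal. Put $\rho_j=\lambda_j/\mu_j$.

**Definition 1.** A preemptive rule is *work conserving* if it keeps every server busy while a customer waits, leaves arrival and service times unchanged, and decides only from the observed history and independent random draws. A service time is not observed until it is completed. The rule *favors* $S\subseteq E$ if a customer of $S$ waits only when all servers are serving customers of $S$.

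All rules below are work conserving, so all of them favor $E$. An *absolute priority rule* serves the classes preemptively in a fixed order, with FIFO within each class. It favors every initial segment of its order. For a given rule, let

- $W_{nj}$ = the sojourn time of the $n$th customer of class $j$;
- $D_{nj}$ = this customer's delay before first entering service;
- $I_{nj}$ = the integral of this customer's remaining work over the periods in which its service is interrupted ($S_{nj}$ in FG);
- $A_j(t)$ = the class $j$ work present at time $t$, and $A_S(t)=\sum_{j\in S}A_j(t)$.

**Definition 2.** A rule is *regular* if, for each $j$, the averages $N^{-1}\sum_{n\le N}D_{nj}$ and $N^{-1}\sum_{n\le N}I_{nj}$ converge almost surely, and their expectations converge to the finite expectations of their limits.

These are the conditions of Lemma 1 in FG, with finiteness and the independence of arrivals and service times made explicit. Like FG, **we assume throughout that the absolute priority rules are regular**. The *performance vector* of a rule has components
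$$W_j=\lim_{N\to\infty}\frac1N\sum_{n\le N}\mathbb E W_{nj}.$$
The performance space is the set of performance vectors of regular rules.

An unfinished exponential requirement $V$ always has its full mean left. Indeed, let $s$ be the service it would have received by time $t$ had it been infinite. Then $s$ is independent of $V$, so $\mathbb E(V-s)^+=\mathbb P(V>s)\,\mathbb EV$. This also holds conditionally on the arrivals. We refer to it as memorylessness.

**Lemma 1 (Work Comparison).** *Fix $S\subseteq E$ and $t\ge0$. Then $\mathbb E[A_S(t)\mid\text{arrivals}]$ has the same value under all rules that favor $S$, and in the system that admits only $S$. Under any other rule it is at least as large.*

**Proof.** Condition on the arrivals and let $\mu=\max_j\mu_j$. Write each class $j$ service time as a sum of exponential phases of rate $\mu$, whose number is geometric with mean $\mu/\mu_j$. If $c>1$, each customer is a single phase. Let $Z$ count the unfinished phases of the customers of $S$ who are present. By memorylessness $\mathbb EA_S(t)=\mathbb EZ(t)/\mu$. The number $B$ of servers working on $S$ satisfies $B\le\min(Z,c)$, with equality if $S$ is favored or is alone in the system.

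Generate the phase completions by $c$ independent Poisson clocks of rate $\mu$. List the customers in service, those of $S$ first, and let a ring of clock $k$ end the current phase of the $k$th one, if there is one. Such a ring lowers $Z$ by one exactly when $k\le B$. Let $Z^*$ have the same upward jumps as $Z$, and fall by one at a ring of clock $k$ exactly when $k\le Z^*$. The process $Z^*$ does not depend on the rule. If $B=\min(Z,c)$ throughout, then $Z=Z^*$. In general $Z\ge Z^*$, because whenever the two are equal and $Z$ falls, so does $Z^*$. ∎

It remains to relate work to sojourn times. In steady state, Little's law and memorylessness give $\mathbb EA_j=\rho_jW_j$ at once. The next lemma is this identity for the averages of Definition 2. It is a form of the relation $H=\lambda G$ (Brumelle 1971), which FG quote. We prove it so that no stationarity has to be assumed.

Let $\tau_T=\min_j a_{\lfloor\lambda_jT\rfloor+1,\,j}$. This time depends only on the arrivals, and $\tau_T/T\to1$ almost surely. At most $\lambda_jT$ customers of class $j$ arrive before it.

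**Lemma 2 (Customer and Time Averages).** *Under a regular rule, $W_j$ exists, is finite, and satisfies*
$$\rho_jW_j=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^{\tau_T}A_j(t)\,dt.\tag{1}$$
*If $T^{-1}\int_0^TA_S(t)\,dt$ converges almost surely, its limit has expectation $\sum_{j\in S}\rho_jW_j$.*

**Proof.** Fix $j$ and drop it from the notation. The area under the remaining work of customer $n$ is
$$H_n=V_nD_n+I_n+V_n^2/2.$$
Memorylessness gives $\mathbb EH_n=\mathbb EW_n/\mu$. Since $V_n$ is independent of $D_n$, regularity shows that $W$ exists and that $T^{-1}\mathbb E\sum_{n\le\lambda T}H_n\to\rho W<\infty$. Let $U_T$ be the set of customers $n\le\lambda T$ who depart after $\tau_T$. Then
$$0\le\sum_{n\le\lambda T}H_n-\int_0^{\tau_T}A(t)\,dt\le\sum_{n\in U_T}H_n.\tag{2}$$

We show that the following hold for $Y_n=H_n$:

(i) the variables $T^{-1}\sum_{n\le\lambda T}Y_n$, $T\ge1$, are uniformly integrable;

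(ii) $T^{-1}\mathbb E\sum_{n\in U_T}Y_n\to0$.

First let $Y_n$ be $D_n$, $I_n$ or $V_n^2$. Its averages converge almost surely to a finite limit $\bar Y$, and also in mean by Scheffé's lemma. This gives (i), and also $\max_{n\le\lambda T}Y_n=o(T)$ almost surely. Fix $0<\epsilon<1/2$ and let $K_T$ count the customers $n\le\lambda T$ with $W_n>\epsilon T$. By Markov's inequality $\mathbb EK_T$ is bounded. Almost surely, for large $T$, all customers $n\le(1-2\epsilon)\lambda T$ arrive before $\tau_T-\epsilon T$, and then
$$\frac1T\sum_{n\in U_T}Y_n\le \frac{K_T}{T}\max_{n\le\lambda T}Y_n+\frac1T\sum_{(1-2\epsilon)\lambda T<n\le\lambda T}Y_n.$$
The right side tends to $2\epsilon\lambda\bar Y$ in probability. As $\epsilon$ is arbitrary, the left side tends to 0 in probability, and (i) yields (ii).

Next, $V_nD_n\le MD_n+V_n^2D_n/M$ for every $M>0$, and $T^{-1}\mathbb E\sum_{n\le\lambda T}V_n^2D_n$ is bounded. Letting $M\to\infty$ extends (i) and (ii) to $V_nD_n$, and hence to $H_n$.

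Now (2) and (ii) give (1). By (2) and (i), the variables $T^{-1}\int_0^{\tau_T}A_S(t)\,dt$ are uniformly integrable. Since $\tau_T/T\to1$, the last assertion follows. ∎

## 2. The Performance Space

Define the long-run average work of a favored collection $S$ by
$$A^*(S)=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^{\tau_T}A_S(t)\,dt\qquad\text{under any rule that favors }S.$$
By Lemma 1 the expectation does not depend on the choice of rule, and it is unchanged if only $S$ is admitted. By Lemma 2, applied to an absolute priority rule, the limit exists. FG write $A^*(S)$ as the expectation of an almost sure time average. The last assertion of Lemma 2 shows that this is the same number.

For $W\in\mathbb R^J$, put $x_j=\rho_jW_j$ and $x(S)=\sum_{j\in S}x_j$. Let $\mathscr W^*$ be the set of all $W$ for which
$$x(S)\ge A^*(S)\quad(S\subseteq E),\qquad x(E)=A^*(E).\tag{3}$$
The vector $x$ of an absolute priority rule is called a *priority vector*.

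**Theorem 1 (Necessity).** *Every regular rule satisfies* (3)*, and $x(S)=A^*(S)$ for each $S$ that it favors.*

**Proof.** Since $\tau_T$ depends only on the arrivals, Lemma 1 may be integrated over $[0,\tau_T]$. Take expectations, divide by $T$ and apply (1). ∎

A set function $h$ is *supermodular* (*submodular*) if, for each $j$, the increment $h(S\cup\{j\})-h(S)$ is nondecreasing (nonincreasing) in $S\subseteq E\setminus\{j\}$. Let $b^*(S)=A^*(E)-A^*(E\setminus S)$. Passing to complements and using $A^*\ge0$, we see that the solution set of (3) is
$$X^*=\{x\ge0:\ x(S)\le b^*(S)\ \ (S\subseteq E),\ \ x(E)=b^*(E)\}.$$
By definition, this set is the *base of a polymatroid* if $b^*$ is nondecreasing and submodular and $b^*(\varnothing)=0$.

**Theorem 2 (Federgruen and Groenevelt).** *Under the assumptions of Section* 1:

(a) *If $A^*$ is supermodular, then $X^*$ is the base of a polymatroid.*

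(b) *The performance space equals $\mathscr W^*$. Each of its points is achieved by a random choice among at most $J$ absolute priority rules.*

**Proof.** (a) Clearly $b^*(\varnothing)=0$. The increment of $b^*$ on adding $j$ to $S$ equals that of $A^*$ on adding $j$ to $E\setminus(S\cup\{j\})$. It is therefore nonincreasing in $S$, and at least $A^*(\{j\})\ge0$.

(b) Consider a chain $\varnothing=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_m=E$. Call $S$ *intermediate* if $S_{k-1}\subsetneq S\subsetneq S_k$ for some $k$. Say that $x\in\mathbb R^J$ *fits* the chain if $x(S_k)=A^*(S_k)$ for all $k$, and $x(S)\ge A^*(S)$ for all intermediate $S$. We prove the following by downward induction on $m$:

*If $x$ fits the chain, it is a convex combination of at most $J-m+1$ priority vectors.*

Let $v$ be the vector of an absolute priority rule that favors every $S_k$. By Theorem 1, $v(S_k)=x(S_k)$ for all $k$. If $x=v$, as must be the case when $m=J$, we are done. Otherwise $x_i<v_i$ for some $i$, say $i\in S_k\setminus S_{k-1}$. Along the ray
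$$y=x+\theta(x-v),\qquad\theta\ge0,$$
the sums $y(S_0),\dots,y(S_m)$ stay fixed, while $y(S_{k-1}\cup\{i\})\to-\infty$. So $S_{k-1}\cup\{i\}$ is intermediate, and there is a largest $\theta\ge0$ for which $y$ fits the chain. At this $\theta$, some intermediate $S$ has $y(S)=A^*(S)$. Insert $S$ into the chain. This creates no new intermediate sets, so $y$ fits the longer chain and is a convex combination of at most $J-m$ priority vectors. Since $x=(y+\theta v)/(1+\theta)$, the induction is complete.

Every solution $x$ of (3) fits the chain $\varnothing\subsetneq E$, and so is a convex combination of at most $J$ priority vectors. Draw one of the corresponding rules at time 0, using the weights as probabilities. Almost sure convergence is preserved and all expectations are averaged with these weights. The resulting rule is therefore regular and achieves $x$. Theorem 1 gives the reverse inclusion. ∎

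## 3. Supermodularity of $A^*$

Part (b) did not use supermodularity. In part (a) the hypothesis is automatically satisfied, an observation due to Shanthikumar and Yao.

**Theorem 3.** *Under the assumptions of Section* 1*, $A^*$ is supermodular.*

**Proof.** Let $S'\subseteq S$ and $j\notin S$. Let $v$ be the vector of an absolute priority rule that favors the nested sets $S'$, $S'\cup\{j\}$ and $S\cup\{j\}$. By Theorem 1,
$$A^*(S\cup\{j\})-A^*(S)\ \ge\ v(S\cup\{j\})-v(S)=v_j=A^*(S'\cup\{j\})-A^*(S').\qquad∎$$

## 4. Carrying Out the Randomization

The proof of Theorem 2 is itself a sampling procedure. Start with the target $x$ and the chain $\varnothing\subsetneq E$. Choose an absolute priority rule that favors every set in the chain, and let $v$ be its vector. By Theorem 1, the components of $v$ are the successive increments of $A^*$ along the priority order. If $v=x$, adopt this rule. Otherwise compute
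$$\theta=\min\left\{\frac{x(S)-A^*(S)}{v(S)-x(S)}:\ S\text{ intermediate},\ v(S)>x(S)\right\},$$
and adopt the rule with probability $\theta/(1+\theta)$. If it is not adopted, insert a minimizing $S$ into the chain, replace $x$ by $x+\theta(x-v)$, and repeat. At most $J-1$ minima are computed, although each may range over exponentially many sets.

One may prefer a rule that forgets its past whenever the system empties, like the mixed strategies of Coffman and Mitrani. This gives the same performance vector, and no renewal assumption is needed.

**Corollary 1.** *Under the assumptions of Section* 1*, each point of $\mathscr W^*$ is also the performance vector of a rule that draws one of at most $J$ absolute priority rules independently at the start of every busy period.*

**Proof.** Use the probabilities from Theorem 2. Construct all rules as in the proof of Lemma 1 with $S=E$, from the same arrivals, phase counts and clocks, listing the customers in service in a fixed order. Then $Z=Z^*$ under every rule, so these data determine the busy periods (the periods in which the system is nonempty) independently of the draws. Each busy period starts from an empty system. Given the data, a customer's sojourn time is therefore what it would have been had the rule drawn for its busy period been used throughout. Hence every $\mathbb EW_{nj}$ is the same as with a single draw at time 0. ∎
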